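# Buffered Rounding for Constant-Time Caching with a Tight Overflow–Switching Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

Poisson rounding turns a fractional caching policy into an integral one without any additional expected cache updates, but the occupancy can then fluctuate on the order of the square root of the cache size. We ask how much switching cost must be paid to confine these fluctuations. We introduce Buffered Rounding (BR), an online unbiased scheme for heterogeneous object sizes. BR never exceeds the capacity by more than $B$ times the largest object size, and it multiplies the switching cost by only $1+O(1/B)$, independently of the cache and catalog sizes. We prove a matching $1+\Omega(1/B)$ lower bound for $B$ up to the square-root scale, even when only the mean overflow is constrained. Combined with quantized Online Gradient Descent, BR gives a policy with dynamic regret guarantees, a hard occupancy bound, and constant expected amortized time per request.

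*Keywords:* Caching, Online rounding, Switching cost, Quantization

## 1. Introduction

A cache consumes two scarce resources: the space that holds its objects and the bandwidth used to replace them. Policies derived from online learning control both, but they typically do so for a fractional cache, which may store part of an object. When objects must be stored whole, a rounding scheme converts the fractional state into a random integral one. If the scheme is unbiased, expected rewards and regret are unchanged. Schemes then differ in the space they need, the updates they cause, and their running time.

Pinillo Esquivel, Alouf, Carra, and Neglia [17] recently introduced quantized Online Gradient Descent (qOGD), a fractional policy with dynamic regret guarantees and constant amortized time. They round it with Poisson rounding, and they prove that no unbiased scheme has a smaller switching cost [17, Theorem 7]. The capacity constraint, however, holds only in expectation. Schemes that enforce it exactly need uniform object sizes and lose a constant factor or more in their switching guarantees.

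These are the two ends of a range whose interior, to our knowledge, has not been studied. If a cache has room for $B$ additional objects, how close can it come to the minimal switching cost? We show that the optimal relative overhead is of order $1/B$. Thus an overhead of $\delta$ requires $\Theta(1/\delta)$ spare objects, however large the cache is.

We make three contributions.

- **A near-lossless rounding scheme.** For every $B\ge4$, BR is exactly unbiased, overflows by at most $B$ maximum object sizes, and increases the expected switching cost of each round by a factor of at most $\exp(25/(B-3))$.
- **Constant-time implementation.** On quantized states, BR takes constant expected time per chunk moved. This gives an integral version of qOGD with a hard occupancy bound.
- **Lower bounds.** With unit sizes and capacity $C\ge400B^2$, every online unbiased scheme with mean overflow at most $B$ has overhead $\Omega(1/B)$. Schemes that depend only on the current state and a fixed seed lose a factor $3/2-o(1)$ whenever their occupancy has standard deviation $o(\sqrt C)$.

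Section 2 states the problem and reviews earlier schemes. Section 3 solves an auxiliary balancing problem, and Section 4 uses it to construct BR. Section 5 gives the lower bounds. Sections 6 and 7 discuss limitations and conclude.

## 2. Background and Motivation

Vectors are written in bold, and $(x)^+=\max\{x,0\}$. Running times count arithmetic operations, random draws, and dictionary accesses at unit cost.

### 2.1. Problem formulation

The catalog is $[N]$, and object $n$ has size $s_n>0$. We choose the unit of storage so that $\max_n s_n=1$. A fractional policy produces a *trajectory* $\boldsymbol y_1=\boldsymbol 0,\boldsymbol y_2,\dots,\boldsymbol y_T$ in

$$\mathcal Y=\Big\{\boldsymbol y:\ 0\le y_n\le s_n\text{ for all }n,\ \ \sum_n y_n\le C\Big\}.$$

As in [17], the trajectory is independent of the randomness used to round it. If the policy is randomized, we condition on its trajectory.

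**Definition 1 (Online unbiased rounding).** An online rounding scheme outputs $\boldsymbol Y_t\in\prod_n\{0,s_n\}$ as a function of $\boldsymbol y_1,\dots,\boldsymbol y_t$ and of its own randomness. It is *unbiased* if $\mathbb E[\boldsymbol Y_t]=\boldsymbol y_t$ for every trajectory and every $t$.

**Definition 2 (Headroom and mean overflow).** A scheme has *headroom* $B$ if $\sum_nY_{t,n}\le C+B$ with probability one. It has *mean overflow* $B$ if $\mathbb E(\sum_nY_{t,n}-C)^+\le B$. Each condition is required for every trajectory and every $t$.

**Definition 3 (Switching ratio).** A scheme has *switching ratio* $\rho$ if, for some $K$ independent of $T$ and of the trajectory,

$$\mathbb E\sum_{t<T}\|\boldsymbol Y_{t+1}-\boldsymbol Y_t\|_1\le\rho\sum_{t<T}\|\boldsymbol y_{t+1}-\boldsymbol y_t\|_1+K.$$

The switching cost $S_T$ of [17] is half of the left-hand side. Our upper bounds hold with $K=0$, and our lower bounds allow any $K$.

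### 2.2. Existing rounding schemes

Poisson rounding stores object $n$ when a permanent uniform random number attached to it is at most $y_n/s_n$ [8, 17]. Its switching ratio is one, which is the minimum by Jensen's inequality. With unit sizes and independent random numbers, its mean overflow is at most $\sqrt C/2$ and can be of that order.

For unit sizes and integer $C$, Blum, Burch, and Kalai [7] obtain ratio 2 without overflow by maintaining a distribution over cache states. Si Salem et al. [18] use Madow sampling, in $O(N)$ time, or couple consecutive distributions by optimal transport, in $O(N^3)$ time. Correlated sampling on the hypersimplex gives ratio $O(\log C)$ with nearly logarithmic update time [16]. Anari, Haqi, and Ma [2] obtain ratio 6 on full states under a spectral hypothesis.

With heterogeneous sizes, unbiased rounding without overflow is impossible in general [17, Appendix A]. Roundings for weighted and generalized caching [3, 1] lose constant factors in cost. Dynamic contention resolution [12] respects a knapsack constraint, but it preserves marginals and switching cost only up to constant factors.

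Table 1: Unbiased rounding schemes. Overflow is measured in maximum object sizes.

| Scheme | Switching ratio | Overflow | Heterogeneous sizes |
|---|---|---|---|
| Explicit distribution [7] | $2$ | none | × |
| Correlated sampling [16] | $O(\log C)$ | none | × |
| Maximum entropy [2] | $6$ (conditional) | none | × |
| Poisson [8, 17] | $1$ | $O(\sqrt C)$ on average | ✓ |
| BR, §4 | $1+O(1/B)$ | at most $B$, always | ✓ |

### 2.3. Motivation

A natural way to bound the occupancy is to run Poisson rounding and evict an object whenever the overflow reaches $B$. A random walk confined to a window of width $B$ meets the boundary in about a $1/B$ fraction of its steps, which suggests an overhead of $1/B$.

This reasoning has two gaps. First, the corrections change the inclusion probabilities, and even a small constant bias can produce linear regret. Second, the occupancy is not a random walk. Removing an object undoes a random choice made earlier, and that choice may have influenced every correction since.

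We remove the bias by rounding one binary digit at a time, so that each decision is a symmetric choice of sign. We control the dependence on the past by making deletion the exact inverse of insertion, under a distribution that both operations preserve.

## 3. Beyond Independent Signs: A Reversible Balancer

Consider an initially empty set $A$ of items with weights $a_n\in(1/2,1]$. It undergoes a fixed sequence of insertions and deletions, revealed online. We wish to maintain signs $\sigma_n\in\{-1,+1\}$ with a small weighted sum. The *recourse* of an update is $\sum_m a_m|\sigma'_m-\sigma_m|$, where the sum covers the items present both before and after it.

This is a scalar version of fully dynamic discrepancy minimization [13]. We need unbiased signs and an expected recourse that tends to zero as the allowed imbalance grows.

Fix $h>0$, and let $I=[-h/2,h/2]$ and $\theta=3h/2+1$. Each item has a *base sign* $\xi_n$ and a *mark* $V_n\in(0,1)$. The items of each base sign form an ordered list, and $o_n$ is the total weight preceding $n$ in its list. The state also contains a *buffer* $b\in I$, which is initially uniform.

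**Algorithm 1: Reversible balancer**

*Insert($n$):*
1. Draw $\xi_n\in\{-1,+1\}$ and $V_n\in(0,1)$ uniformly.
2. If $b+a_n\xi_n\in I$, set $b\leftarrow b+a_n\xi_n$. Otherwise set $\xi_n\leftarrow-\xi_n$.
3. Place $n$ at a uniformly random position in the list of sign $\xi_n$.

*Delete($n$):*

4. If $b-a_n\xi_n\in I$, set $b\leftarrow b-a_n\xi_n$.
5. Remove $n$ from its list.

*Output:* with $Z=\sum_{n\in A}a_n\xi_n$, define two *cuts* and the signs by

$$c_\pm=\tfrac12\big(\pm(Z-b)-\theta\big)^+,\qquad
\sigma_n=\begin{cases}-\xi_n&\text{if }o_n+a_nV_n<c_{\xi_n},\\ \ \ \xi_n&\text{otherwise.}\end{cases}\tag{1}$$

When the base signs are too unbalanced, (1) reverses a prefix of the heavier list. The cuts depend on $Z-b$, which stays fixed whenever the buffer absorbs an update.

Line 2 is the guided, or lifted, Metropolis step [14, 9]. Keeping a signed sum stationary is an idea used by Liu, Sah, and Sawhney [15] for insertion-only discrepancy. Here, the lifted step keeps the buffer independent of *all stored base signs*, which allows us to handle deletions in any order.

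**Lemma 1 (Invariant distribution).** *Let $\mu_A$ be the following distribution. The buffer, the base signs, and the marks are uniform and mutually independent. Given these, the two lists are independently and uniformly ordered. Then, after every update, the state has distribution $\mu_A$ for the current set $A$. Moreover, the pair of states around an insertion has the same distribution as the reversed pair around the corresponding deletion.*

*Proof.* Line 2 defines a map on $I\times\{-1,+1\}$. Its first branch is a translation onto $\{(b,\xi):b-a_n\xi\in I\}$. Its second branch is a sign change onto the complement of this set. The map is therefore a bijection that preserves the uniform distribution.

Suppose the state has distribution $\mu_A$. After Line 2, the pair $(b,\xi_n)$ is uniform and independent of the rest of the old state. Line 3 then produces $\mu_{A\cup\{n\}}$.

By the description of the two images, Line 4 restores the buffer that preceded Line 2. Hence Delete($n$) is a deterministic left inverse of Insert($n$). It therefore maps $\mu_{A\cup\{n\}}$ to $\mu_A$, and both claims follow by induction. □

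**Theorem 1 (Guarantees of the balancer).** *For every $h>0$ and every fixed update sequence, Algorithm 1 has the following properties.*

1. *Unbiasedness: $\mathbb E[\sigma_n]=0$ for all $n\in A$.*
2. *Balance: $|\sum_{n\in A}a_n\sigma_n|\le2h+3$, always.*
3. *Recourse: inserting or deleting $n$ has expected recourse at most $2a_n/h$.*
4. *Time: each update takes $O(1)$ time.*

*Proof.* **Unbiasedness.** Negate the buffer and all base signs, and exchange the two lists. This preserves $\mu_A$ and negates every $\sigma_n$.

**Balance.** At most one cut is positive. If neither is, then $\sigma_n=\xi_n$ for all $n$, and $|Z|\le\theta+h/2=2h+1$. If a cut $c$ is positive, then $Z$ has the sign of that cut and

$$2c\le|Z|-h-1.\tag{2}$$

The corresponding list has weight at least $|Z|>c$. Its items lying wholly before the cut are reversed, and those wholly after it are not. The reversed weight thus differs from $c$ by at most one. Since $\big||Z|-2c\big|\le\theta+h/2$, the signed sum has absolute value at most $2h+3$.

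**Recourse.** By Lemma 1, it suffices to consider the deletion of $n$ from a state with distribution $\mu_A$. Let

$$\ell_m=\min\{a_m,(c_{\xi_m}-o_m)^+\}$$

be the part of item $m$ that lies before its cut. Item $m$ is reversed exactly when $a_mV_m<\ell_m$. Neither $\ell_m$ nor its new value $\ell'_m$ depends on the marks. The expected recourse is therefore $2\,\mathbb E\sum_{m\ne n}|\ell'_m-\ell_m|$.

First remove $n$ while holding the cuts fixed. No remaining $\ell_m$ decreases, and their total increase is at most $\ell_n$. Then move the cuts. This changes the $\ell_m$ by at most $\frac12|\Delta(Z-b)|$ in total. Hence the expected recourse is at most

$$2\,\mathbb E[\ell_n]+\mathbb E|\Delta(Z-b)|.\tag{3}$$

The quantity $Z-b$ changes only when the test in Line 4 fails. This has probability at most $a_n/h$, and the change then has magnitude $a_n\le1$. The second term of (3) is thus at most $a_n/h$.

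For the first term, let $W=\sum_{m\in A}a_m$, and condition on the base signs and the buffer. If $c=c_{\xi_n}$ is zero, so is $\ell_n$. Otherwise $n$ belongs to the heavier list, which has at least $W/2$ items, and its position $i$ in that list is uniform. Since $o_n\ge(i-1)/2$, the event $\ell_n>0$ requires

$$i<2c+1\overset{(2)}{\le}|Z|-h\le\frac{Z^2}{4h}.$$

Its conditional probability is therefore at most $Z^2/(2hW)$. The base signs are independent, so $\mathbb E[Z^2]=\sum_ma_m^2\le W$. We obtain $\mathbb E[\ell_n]\le a_n/(2h)$, and (3) is at most $2a_n/h$.

**Time.** Store each list as a doubly linked list, with an array of pointers for choosing a random position. Flag the longest prefix whose weight is at most the cut, and record its weight and its end. Flagged items are reversed, the next item is decided by its mark, and later items are not reversed.

A new item inherits the flag of its successor, or is unflagged if it has none. The flagged items therefore remain a prefix. An update changes the flagged weight by at most $1$ and each cut by at most $1/2$. As all weights exceed $1/2$, the correct prefix is restored with $O(1)$ pointer moves. □

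## 4. Our Algorithm: Buffered Rounding (BR)

BR passes the fractional state through increasingly coarse grids, with one balancer per grid. Rounding digit by digit goes back to Beck and Spencer [5]. Doerr [11] gave an unbiased version with cardinality constraints, and Bhattacharya et al. [6] gave a dynamic version for matchings.

In our setting, the losses of successive digits multiply. Theorem 1 lets us make their product converge, because finer digits can tolerate a larger imbalance. We first treat general trajectories (Section 4.1) and then qOGD (Section 4.2).

### 4.1. Rounding a fractional trajectory

Write $s_n=a_n2^{-\kappa_n}$, with $a_n\in(1/2,1]$ and an integer $\kappa_n\ge0$. Define

$$g_{k,n}=a_n2^{-\max\{k,\kappa_n\}}.$$

A vector $\boldsymbol x$ has *level* $k$ if each $x_n$ is a multiple of $g_{k,n}$ in $[0,s_n]$. Vectors of level zero are integral cache states.

In a vector of level $k$, object $n$ is *odd* if $\kappa_n<k$ and $x_n/g_{k,n}$ is odd. Both values $x_n\pm g_{k,n}$ are then allowed at level $k-1$. All other coordinates are already allowed at that level.

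**Algorithm 2: Buffered Rounding, with headroom $B\ge4$ and depth $L$**

1. Draw $U\in[0,1)$ uniformly. For $k=1,\dots,L$, create an independent balancer with parameter $h_k=(B-3)2^{k/2}/5$.
2. In each round, set $x^{(L)}_n=g_{L,n}\lfloor y_{t,n}/g_{L,n}+U\rfloor$ for the coordinates of $\boldsymbol y_t$ that changed.
3. For $k=L,\dots,1$, process the changes to $\boldsymbol x^{(k)}$ one at a time. Insert $n$ into balancer $k$, with weight $a_n$, when it becomes odd. Delete it when it ceases to be odd. After each change, pass on the nonzero changes needed to maintain

$$x^{(k-1)}_n=\begin{cases}x^{(k)}_n+\sigma^{(k)}_na_n2^{-k}&\text{if $n$ is odd},\\ x^{(k)}_n&\text{otherwise.}\end{cases}\tag{4}$$

4. Output $\boldsymbol Y_t=\boldsymbol x^{(0)}$.

A change to object $n$ goes directly to the output once it reaches a level $k\le\kappa_n$, since the remaining stages leave it unchanged. The physical cache performs the evictions of a round before its insertions.

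**Theorem 2 (Guarantees of BR).** *Let $B\ge4$ and $\rho_B=\exp(25/(B-3))$. Suppose that $L\ge\log_2N+5$, or that every $\boldsymbol y_t$ has level $L$. Then, for every trajectory and every round:*

1. *Unbiasedness: $\mathbb E[\boldsymbol Y_t]=\boldsymbol y_t$.*
2. *Occupancy: $|\sum_nY_{t,n}-\sum_ny_{t,n}|\le B$, always.*
3. *Switching cost: $\mathbb E\|\boldsymbol Y_{t+1}-\boldsymbol Y_t\|_1\le\rho_B\|\boldsymbol y_{t+1}-\boldsymbol y_t\|_1$.*

*Proof.* The entire input sequence of stage $k$ is determined by the trajectory, $U$, and the randomness of stages $k+1,\dots,L$. After conditioning on these, Theorem 1 applies to balancer $k$.

**Unbiasedness.** Line 2 is unbiased because $\mathbb E\lfloor x+U\rfloor=x$. Each application of (4) is conditionally unbiased by Theorem 1.

**Occupancy.** Line 2 changes the total by at most $N2^{-L}\le1/32$ under the first assumption, and not at all under the second. Stage $k$ changes it by at most $2^{-k}(2h_k+3)$. Using $\sum_{k\ge1}2^{-k/2}=1+\sqrt2$, the total error is at most

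$$\frac1{32}+3+\frac{2(1+\sqrt2)}5(B-3)\le\frac1{32}+3+\frac{31}{32}(B-3)\le B.$$

**Switching cost.** Let $M_k$ be the total magnitude of the single-coordinate changes made to $\boldsymbol x^{(k)}$ during the round. Line 2 is monotone and unbiased in each coordinate, so $\mathbb E[M_L]=\|\boldsymbol y_{t+1}-\boldsymbol y_t\|_1$.

Consider a change of $x^{(k)}_n$ by $\Delta$. If it causes no update of the balancer, its only effect is to change $x^{(k-1)}_n$ by $\Delta$.

Otherwise $|\Delta|\ge g:=a_n2^{-k}$, and $x^{(k-1)}_n$ changes by $\Delta+\sigma g$ for an insertion, or by $\Delta-\sigma g$ for a deletion. Here $\sigma$ is the sign of $n$ just after the insertion or just before the deletion. This change never has the sign opposite to $\Delta$, and $\mathbb E[\sigma]=0$. Its expected magnitude is therefore exactly $|\Delta|$.

The other coordinates change by $2^{-k}$ times the recourse. In expectation, this is at most $2g/h_k\le2|\Delta|/h_k$. Consequently,

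$$\mathbb E[M_{k-1}]\le\Big(1+\frac2{h_k}\Big)\mathbb E[M_k],\qquad
\prod_{k\ge1}\Big(1+\frac2{h_k}\Big)\le\exp\Big(\frac{10(1+\sqrt2)}{B-3}\Big)\le\rho_B.\tag{5}$$

The triangle inequality gives $\|\boldsymbol Y_{t+1}-\boldsymbol Y_t\|_1\le M_0$, which completes the proof. □

**Theorem 3 (Time complexity of BR).** *Given the list of the $m$ coordinates that change in a round, BR processes them in expected time*

$$O\big(m+\rho_B\min\{mL,\ 2^L\|\boldsymbol y_{t+1}-\boldsymbol y_t\|_1\}\big).$$

*Proof.* Each change carries its old and new values, and stage $k$ stores the current value of each odd object. By Theorem 1, a stage then spends $O(1)$ time on each change it processes.

Stage $k$ processes only objects with $\kappa_n<k$, whose changes have magnitude greater than $2^{-k-1}$. By (5), the expected number of processed changes is at most

$$\sum_{k=1}^L2^{k+1}\,\mathbb E[M_k]\le2^{L+2}\rho_B\|\boldsymbol y_{t+1}-\boldsymbol y_t\|_1.$$

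For the other bound, note that each sign change contributes more than one to the recourse. An input change therefore creates at most $1+2/h_k$ output changes in expectation. Every stage thus processes at most $\rho_Bm$ changes in expectation. □

For arbitrary trajectories, this is $O(\log N)$ time per changed coordinate. For trajectories that move in chunks of size comparable to $2^{-L}$, it is $O(1)$ time per chunk.

**Remark 1 (Smaller headroom).** Headroom $1+\delta$ is possible for every $\delta\in(0,1)$, with a ratio that depends only on $\delta$. In the $\ell$ coarsest stages, use the following balancer. Give each new item a fair sign. After an update, if the signed sum exceeds one in absolute value, reverse a uniformly chosen item whose sign agrees with the sum.

This balancer is unbiased by symmetry. It keeps the sum in $[-1,1]$ and has recourse at most $2\le4a_n$. With $h_k=2^{k/2}$ in the other stages and $L\ge\log_2N+\ell$, the proof of Theorem 2 gives headroom $1+O(2^{-\ell/2})$ and ratio $O(5^\ell)$.

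No headroom below one works for all instances. With unit sizes and total fractional mass $C=1+\delta$, an unbiased scheme must sometimes store two objects.

### 4.2. qOGD with Buffered Rounding (qOGDB)

Let $r_t$ be the request at time $t$ and $w_t\ge0$ its weight, so that the reward is $w_ty_{t,r_t}$. Requests and weights are fixed in advance. The regret against comparators $(\boldsymbol z_t)$ is $R_T=\mathbb E\sum_tw_t(z_{t,r_t}-y_{t,r_t})$.

We use three facts about qOGD with granularity $\varepsilon\le1$ and step size $\eta$ [17, Proposition 1, Theorems 3 and 6]:

- Its states belong to $\mathcal Y$, and their coordinates are multiples of $\varepsilon$.
- Its switching cost satisfies $S_T\le\eta\sum_tw_t$.
- It maintains its state explicitly in total time $O(T+(\eta/\varepsilon)\sum_tw_t)$.

The chunks of qOGD need not lie on our grids. We align them by a downward adjustment similar to the feasibility step of [17]. With $L=\lceil\log_2(1/\varepsilon)\rceil$ and a single uniform $U'\in[0,1)$, let

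$$\hat y_{t,n}=g_{L,n}\big(\lfloor y_{t,n}/g_{L,n}+U'\rfloor-1\big)^+.\tag{6}$$

The policy qOGDB applies BR with depth $L$ to $(\hat{\boldsymbol y}_t)$.

**Corollary 1 (Guarantees of qOGDB).** *For every $B\ge4$, qOGDB stores whole objects and never occupies more than $C+B$. For every comparator sequence,*

$$R_T(\mathrm{qOGDB})\le R_T(\mathrm{qOGD})+\varepsilon\sum_tw_t,\qquad S_T(\mathrm{qOGDB})\le\rho_B\,S_T(\mathrm{qOGD}).$$

*After initialization, its expected total time is $O(T+\rho_B(\eta/\varepsilon)\sum_tw_t)$.*

*Proof.* The vector $\hat{\boldsymbol y}_t$ has level $L$ and is at most $\boldsymbol y_t$ in every coordinate, so it belongs to $\mathcal Y$. Averaging (6) over $U'$, and using $g_{L,n}\le\varepsilon$, gives

$$\mathbb E[\hat y_{t,n}]\ge y_{t,n}-\varepsilon,\qquad\mathbb E|\hat y_{t+1,n}-\hat y_{t,n}|\le|y_{t+1,n}-y_{t,n}|.$$

Theorem 2 now yields the occupancy, regret, and switching bounds. In Theorem 3, we have $m\le\|\boldsymbol y_{t+1}-\boldsymbol y_t\|_1/\varepsilon$ and $2^L\le2/\varepsilon$. The expected rounding time is therefore $O(\rho_BS_T(\mathrm{qOGD})/\varepsilon)$, which proves the last claim. □

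The term $\varepsilon\sum_tw_t$ already appears in the dynamic regret bound of [17, Theorem 4]. Hence qOGDB has the same regret rates as qOGD, including $O(\sqrt{CT})$ static regret for unit sizes and weights. Its expected amortized time is constant under the same condition as for qOGD, namely that $\eta w_t/\varepsilon$ is bounded.

## 5. Lower Bounds

In this section, objects have unit size and $C\ge2$ is an integer. We place no restriction on running time or memory.

### 5.1. The overhead $1/B$ is necessary

**Theorem 4 (Overflow–switching lower bound).** *Let $N\ge2C$, let $B\ge1$ be an integer, and consider an online unbiased scheme with switching ratio $\rho$.*

1. *If it has headroom $B$, then $\rho\ge1+\dfrac1{8B+4}-O\Big(\dfrac{B\log C}{C}\Big)$.*
2. *If it has mean overflow $B$ and $C\ge400B^2$, then $\rho\ge1+\dfrac1{150B}$.*

*Both bounds hold already for trajectories with coordinates in $\{0,\frac12,1\}$.*

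*Sketch of the proof.* Start with $2C$ objects at one half. Repeatedly send a random one to zero and another to one. Unbiasedness dictates what happens to these two objects, so the occupancy receives random increments that the scheme can cancel only by moving other objects. A convex potential measures how many such moves are needed. Appendix A gives the full proof. □

By Theorems 2 and 4, the optimal switching ratio is $1+\Theta(1/B)$ throughout the range $4\le B\le\sqrt C/20$. This is true whether $B$ bounds the overflow always or only on average.

Theorem 4 also shows that every scheme with ratio one has mean overflow $\Omega(\sqrt C)$. The fluctuations of Poisson rounding are thus, up to a constant, the smallest compatible with minimal switching cost.

### 5.2. Dependence on history is necessary

A scheme is *history-independent* if $\boldsymbol Y_t=F(\boldsymbol y_t,\omega)$ for a seed $\omega$ drawn once. Poisson rounding and the schemes of [16, 2] have this form. For $C=1$ and no overflow, such schemes must lose a factor of two [4]. We show that a constant loss persists almost up to the fluctuations of Poisson rounding.

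**Theorem 5 (History-independent schemes).** *Consider a history-independent unbiased scheme whose occupancy has standard deviation at most $v$ at every state. For every integer $m$ with $C\le m\le N/2$, its switching ratio satisfies*

$$\rho\ge\frac32-\frac C{2m}-\frac{v\sqrt m}C.$$

*In particular, if $v=o(\sqrt C)$ and $N/C\to\infty$, then $\rho\ge3/2-o(1)$.*

The proof is in Appendix B. In contrast, BR with $B\to\infty$ and $B=o(\sqrt C)$ has standard deviation $o(\sqrt C)$ and ratio $1+o(1)$.

## 6. Discussion and Future Work

### 6.1. Constants

We have determined the order of the overhead, but not its leading constant. For large $B$ and sufficiently large $C$, our bounds place this constant between $1/8$ and $25$. Theorem 2 guarantees an overhead below $1\%$ with $B=2600$, so its advantage over Poisson rounding concerns large caches. We have not evaluated BR on traces.

### 6.2. Scope of the guarantees

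Our analysis, like that of Poisson rounding, assumes that requests do not react to the realized cache contents. BR may also fetch an object that was not just requested, and these fetches are included in its switching cost. The lower bounds concern schemes that round every trajectory. A scheme tailored to the trajectories of qOGD might do better.

### 6.3. Unequal fetching costs

Suppose objects fall into $J$ groups, each with its own fetching cost per byte. For $B\ge4J$, running BR on each group with headroom $B/J$ gives a cost-weighted ratio of $1+O(J/B)$. We leave open whether the dependence on $J$ can be removed.

## 7. Conclusion

Exactly minimal switching cost forces occupancy fluctuations of order $\sqrt C$. Coming within a factor $1+\delta$ of that cost takes only $\Theta(1/\delta)$ spare objects, even with heterogeneous sizes. Buffered Rounding attains this trade-off with exact marginals. Applied to qOGD, it provides a hard occupancy bound while preserving the regret rates and, in expectation, the constant amortized time.

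## References

[1] A. Adamaszek, A. Czumaj, M. Englert, and H. Räcke. 2019. An $O(\log k)$-competitive algorithm for generalized caching. *ACM Transactions on Algorithms* 15, 1.

[2] N. Anari, A. Haqi, and E. Ma. 2026. On rounding on the hypersimplex. arXiv:2606.00996.

[3] N. Bansal, N. Buchbinder, and J. Naor. 2012. A primal-dual randomized algorithm for weighted paging. *Journal of the ACM* 59, 4.

[4] M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, and M. Sudan. 2020. Optimality of correlated sampling strategies. *Theory of Computing* 16.

[5] J. Beck and J. Spencer. 1984. Integral approximation sequences. *Mathematical Programming* 30.

[6] S. Bhattacharya, P. Kiss, A. Sidford, and D. Wajc. 2024. Near-optimal dynamic rounding of fractional matchings in bipartite graphs. In *STOC*. arXiv:2306.11828.

[7] A. Blum, C. Burch, and A. Kalai. 1999. Finely-competitive paging. In *FOCS*.

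[8] D. Carra, G. Neglia, and X. Zhang. 2025. Low-complexity online learning for caching. *Computer Networks* 273, 111743.

[9] P. Diaconis, S. Holmes, and R. M. Neal. 2000. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability* 10, 3.

[10] P. Diaconis and M. Shahshahani. 1987. Time to reach stationarity in the Bernoulli–Laplace diffusion model. *SIAM Journal on Mathematical Analysis* 18, 1.

[11] B. Doerr. 2006. Generating randomized roundings with cardinality constraints and derandomizations. In *STACS*.

[12] M. Feldman, G. Kehne, R. Levin, and S. Sarkar. 2026. Dynamic contention resolution schemes. arXiv:2609.21993.

[13] A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, and S. Singla. 2022. Online discrepancy with recourse for vectors and graphs. In *SODA*. arXiv:2111.06308.

[14] P. Gustafson. 1998. A guided walk Metropolis algorithm. *Statistics and Computing* 8.

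[15] Y. P. Liu, A. Sah, and M. Sawhney. 2022. A Gaussian fixed point random walk. In *ITCS*.

[16] J. Naor, N. Raju, A. Shetty, A. Srinivasan, R. Valieva, and D. Wajc. 2025. Dimension-free correlated sampling for the hypersimplex. arXiv:2511.13573.

[17] I. Pinillo Esquivel, S. Alouf, D. Carra, and G. Neglia. Quantized online gradient descent for constant-time caching with dynamic regret guarantees. Preprint.

[18] T. Si Salem, G. Neglia, and S. Ioannidis. 2023. No-regret caching via online mirror descent. *ACM Transactions on Modeling and Performance Evaluation of Computing Systems* 8, 4.

## Appendix A. Proof of Theorem 4

**The trajectory.** We use a random trajectory made of phases. A phase first sets the coordinates of objects $1,\dots,2C$ to $1/2$. It then performs $C$ steps. Each step chooses a uniformly random ordered pair $(i,j)$ of distinct objects still at $1/2$, and sets $y_i=0$ and $y_j=1$.

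The total fractional mass is $C$ throughout a phase, and the fractional $\ell_1$ movement of a phase is $2C$. By unbiasedness and Jensen's inequality, the coordinates that change in the fractional state contribute at least $2C$ to the expected integral movement. We bound the additional contribution of the other coordinates.

**One step.** Let $D_\tau$ be the integral occupancy minus $C$ after $\tau$ steps of a phase. Under either hypothesis of the theorem,

$$\mathbb E[D_\tau]=0,\qquad\mathbb E|D_\tau|=2\,\mathbb E[D_\tau^+]\le2B.\tag{A.1}$$

Unbiasedness forces $Y_n=y_n$ whenever $y_n\in\{0,1\}$. Hence exactly $k_\tau/2+D_\tau$ of the $k_\tau=2(C-\tau)$ remaining fractional objects are cached.

In the next step, objects $i$ and $j$ change the occupancy by $\chi=1-Y_i-Y_j\in\{-1,0,1\}$, where $\boldsymbol Y$ is the state before the step. Since the scheme is online, $(i,j)$ is uniform given the past. The event $\chi=0$ means that exactly one of the two objects is cached, which has conditional probability at most $k_\tau/(2(k_\tau-1))$. Therefore

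$$\mathbb E[\chi\mid\text{past}]=-\frac{2D_\tau}{k_\tau},\qquad
\mathbb E[\chi^2\mid\text{past}]\ge\frac12\Big(1-\frac1{k_\tau-1}\Big).\tag{A.2}$$

Let $X_\tau$ be the number of other objects inserted or evicted in this step. Then $X_\tau\ge|D_\tau+\chi-D_{\tau+1}|$.

**The potential.** Let $q:\mathbb Z\to[0,\infty)$ have finite support and sum $2$. There is a convex 1-Lipschitz function $\psi$ on $\mathbb Z$ with $\psi(0)=0$ and

$$\psi(d+1)-2\psi(d)+\psi(d-1)=q(d),$$

obtained by letting the slopes increase from $-1$ to $1$. For $\chi\in\{-1,0,1\}$,

$$\psi(d+\chi)-\psi(d)=\chi\,\frac{\psi(d+1)-\psi(d-1)}2+\frac{\chi^2}2\,q(d).$$

The Lipschitz property gives $X_\tau\ge\psi(D_\tau+\chi)-\psi(D_{\tau+1})$. Suppose that $\mathbb E[q(D_\tau)]\ge\lambda$ for every $\tau$. Then (A.1) and (A.2) imply

$$\mathbb E[X_\tau]\ge\mathbb E[\psi(D_\tau)-\psi(D_{\tau+1})]+\frac\lambda4\Big(1-\frac1{k_\tau-1}\Big)-\frac{4B}{k_\tau}.$$

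Since $|\mathbb E\,\psi(D_\tau)|\le2B$, summing over the first $m\le C$ steps gives

$$\sum_{\tau<m}\mathbb E[X_\tau]\ge\sum_{\tau<m}\Big[\frac\lambda4\Big(1-\frac1{k_\tau-1}\Big)-\frac{4B}{k_\tau}\Big]-4B.\tag{A.3}$$

**Headroom.** Take

$$q(d)=\frac{2(d+B+1)^+}{(2B+1)(B+1)}\quad\text{for }d\le B,\qquad q(d)=0\quad\text{for }d>B.$$

This function sums to $2$. As $D_\tau\le B$ and $\mathbb E[D_\tau]=0$, we may use $\lambda=2/(2B+1)$. With $m=C$, the right-hand side of (A.3) is at least $C/(4B+2)-O(B\log C)$.

**Mean overflow.** Take $q(d)=(4B-|d|)^+/(8B^2)$, which also sums to $2$. By (A.1), we may use $\lambda=1/(4B)$. Let $m=\lceil C/2\rceil$, so that $k_\tau\ge C+1$ for $\tau<m$. When $C\ge400B^2$, each bracket in (A.3) is at least

$$\frac1{16B}\cdot\frac{399}{400}-\frac1{100B}\ge\frac1{20B}.$$

The right-hand side of (A.3) is then at least $C/(40B)-C/(100B)\ge C/(75B)$.

In both cases, average the inequality of Definition 3 over the random trajectory, and let the number of phases grow so that $K$ becomes negligible. Dividing the additional movement per phase by $2C$ gives the two claims. □

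## Appendix B. Proof of Theorem 5

We use the following result [10]. Consider the chain on $r$-subsets of an $M$-element set that exchanges a uniform member with a uniform nonmember. Its spectral gap is $M/(r(M-r))\ge1/r$. Consequently, for a stationary step $(S,S')$ and any real function $f$,

$$\operatorname{Var}f(S)\le\frac r2\,\mathbb E\big(f(S')-f(S)\big)^2.\tag{B.1}$$

Let $p=C/m$. Choose a uniform $m$-subset $A$ of $[2m]$, then choose $i\in A$ and $j\in[2m]\setminus A$ uniformly. Let $A'=(A\setminus\{i\})\cup\{j\}$. Write $F_n(A)$ for coordinate $n$ of the rounding of $p\boldsymbol 1_A$, and let

$$X=\sum_{n\in A\cap A'}|F_n(A')-F_n(A)|.$$

Repeating the exchange gives a stationary trajectory. Its fractional movement is $2p$ per round, and its expected integral movement is $2p+\mathbb E[X]$. Thus

$$\rho\ge1+\frac{\mathbb E[X]}{2p}.\tag{B.2}$$

Define $\pi(n)=\mathbb E[F_n(A)\mid\omega,\ n\in A]$ and $G=\frac1{2m}\sum_{n\le2m}\mathbb E[\pi(n)^2]$. Unbiasedness gives $\mathbb E[\pi(n)]=p$. We bound $\mathbb E[X]$ from below in two ways, one effective when $G$ is small and the other when it is large.

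**First bound.** Fix $\omega$ and $n$, and condition on $n\in A\cap A'$. The pair $(A\setminus\{n\},A'\setminus\{n\})$ is a stationary exchange step with $r=m-1$. By (B.1),

$$\pi(n)(1-\pi(n))\le\frac{m-1}2\,P\big(F_n(A')\ne F_n(A)\mid\omega,\ n\in A\cap A'\big).$$

Since $P(n\in A\cap A')=(m-1)/(2m)$, averaging over $n$ and $\omega$ gives

$$\mathbb E[X]\ge2p-2G.\tag{B.3}$$

**Second bound.** Let $\bar\pi$ be the average of $\pi$ over $[2m]$, and define

$$\Lambda(A)=\sum_{n\in A}(\pi(n)-\bar\pi),\qquad D(A)=\sum_nF_n(A)-C.$$

Write $\Delta f=f(A')-f(A)$. Then $\Delta\Lambda=\pi(j)-\pi(i)\in[-1,1]$ and $\mathbb E[\Delta\Lambda\mid A,\omega]=-2\Lambda(A)/m$. As $(A,A')$ is exchangeable, every bounded function $f$ of $A$ and $\omega$ satisfies

$$\mathbb E[\Delta f\,\Delta\Lambda]=-2\,\mathbb E[f(A)\,\Delta\Lambda]=\frac4m\,\mathbb E[f(A)\Lambda(A)].$$

Taking $f=\Lambda$ gives $\mathbb E[\Lambda^2]\le m/4$. Taking $f=D$, and using $\mathbb E[D^2]\le v^2$ with the Cauchy–Schwarz inequality, gives $\mathbb E[\Delta D\,\Delta\Lambda]\le2v/\sqrt m$.

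The quantities $\Delta D$ and $F_j(A')-F_i(A)$ differ by at most $X$. Hence

$$\mathbb E[X]+\frac{2v}{\sqrt m}\ge\mathbb E\big[(F_j(A')-F_i(A))\,\Delta\Lambda\big]=2\,\mathbb E\big[F_i(A)(\pi(i)-\pi(j))\big],$$

where the equality again uses exchangeability. By the definition of $\pi$, we have $\mathbb E[F_i(A)\pi(i)]=G$. Given $\omega$, $A$, and $j$, the index $i$ is uniform in $A$, so

$$\mathbb E[F_i(A)\pi(j)]=\mathbb E\big[(p+D(A)/m)\,\pi(j)\big]\le p^2+\frac vm.$$

It follows that

$$\mathbb E[X]\ge2G-2p^2-\frac{4v}{\sqrt m}.\tag{B.4}$$

Averaging (B.3) and (B.4) gives $\mathbb E[X]\ge p(1-p)-2v/\sqrt m$. Substituting this into (B.2), with $p=C/m$, proves the stated inequality. For the asymptotic claim, let $m/C$ tend to infinity slowly enough that $m\le N/2$ and $v\sqrt m/C\to0$. □
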